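# Nonnegative Orthogonal Feature Selection Is Consistent at the Optimal Sample Size on Wide, Well-Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded methods for unsupervised feature selection learn pseudo labels and a row-sparse regression matrix together. Their theory concerns the convergence of solvers, and leaves open whether the solutions select the right features. We answer this question for the nonnegative orthogonal model of Li, Sun and Zhang on Gaussian mixtures with $n$ samples and $d\gg n$ features. The number of classes is fixed, the class means are linearly independent, and all but $o(n)$ features are independent standard Gaussian noise. For any graph and sufficiently large regression weights, we determine the limit of the optimal value. If the separation exceeds a constant and the $s$ relevant features have comparable weights, every near-global minimizer ranks all but $o(s)$ of them first once $n\gg s\log(d/s)$. No method achieves this with $n\ll s\log(d/s)$. On some of these mixtures, labels computed from pairwise distances are no better than guessing whenever $n\ll d$. The main tool is a uniform deviation inequality for the $l_{2,1}$-norm with an asymptotically exact constant. We do not claim a polynomial-time algorithm.

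## 1 Introduction

Unsupervised feature selection looks for a few coordinates that carry the cluster structure of unlabeled data. Two-stage methods such as MCFS (Cai et al., 2010) compute pseudo labels from a neighborhood graph and then regress them on the features. Embedded methods such as NDFS (Li et al., 2012) optimize the labels and the regression jointly. For a data matrix $X\in\mathbb R^{d\times n}$ with normalized graph Laplacian $L$, Li, Sun and Zhang (2024) proposed the model

$$
\begin{aligned}
\min_{Y\in\mathbb R^{n\times c},\,W\in\mathbb R^{d\times c}}\ & f(Y,W)=\operatorname{Tr}(Y^\top LY)+\alpha\|Y-X^\top W\|_{2,1}+\beta\|W\|_{2,1}+\gamma\|W\|_F^2\\
\text{s.t. }\ & Y^\top Y=I_c,\quad Y\ge 0 .
\end{aligned}\tag{1}
$$

The features are then ranked by the row norms of $W$.

Their analysis concerns the KKT points reached by an augmented Lagrangian method. Other work on these constraints also studies stationarity (Jiang et al., 2019; Wang et al., 2025). To our knowledge, no theorem shows that solving (1) or NDFS identifies the relevant features, or that joint optimization improves on labels taken from the graph.

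There are reasons for doubt. When $d>n$, the regression can fit every labeling exactly. Moreover, the $l_{2,1}$ loss favors degenerate labels. With $W=0$, a choice of $c$ one-point classes has loss $c$, whereas the true classes with their population coefficients have loss of order $\sqrt n$.

We show that many irrelevant features remove the second difficulty without making the first one harmful. They can fit a residual matrix $R$ at an $l_{2,1}$ cost of about $\|R\|_*/\sqrt{2\log(d/n)}$, where $\|\cdot\|_*$ is the nuclear norm. The model therefore behaves as if its loss were the nuclear norm, which gives one-point classes no advantage.

Sparse mixtures have been studied through other estimators. Azizyan et al. (2013) and Verzelen and Arias-Castro (2017) treat two components. Cai et al. (2019) obtain optimal rates for an EM method from a suitable initial point. Flammarion et al. (2017) and Davis et al. (2021) analyze regression-based clustering with discrete labels. In (1), the labels also have free amplitudes, and the regression can interpolate them.

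Our technique is closest to the theory of minimum-norm interpolation with a scalar response (Koehler et al., 2021; Wang et al., 2022), including its extension to phase retrieval (Zhou et al., 2023). That theory uses Gordon's comparison theorem, which does not directly apply to matrix coefficients; see Montanari and Zhou (2022) for related difficulties. We use a martingale over groups of features instead. Its ordering is borrowed from the generalized random energy model (Derrida, 1985).

Under the assumptions of Section 3, our contributions are as follows.

- We identify the limit of (1) as a variational problem in dimension $c$, for any graph (Theorem 2). The proof rests on a deviation inequality for vector-valued predictors (Proposition 8).
- Above a constant separation, near-global minimizers recover the relevant features with $n\gg s\log(d/s)$ samples (Theorem 3). A small objective value at any feasible point certifies its features (Corollary 4).
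- This sample size is optimal, and labels computed from distances can need $n$ of order $d$ (Theorem 5). For bounded $s$, joint optimization therefore needs exponentially fewer samples.

Section 2 collects preliminaries, and Section 3 states the data model and the results. Sections 4, 5 and 6 prove the limit theorem, the recovery theorem and the lower bounds. Section 7 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For a matrix $U$ with rows $U_a$, let $\|U\|_{2,1}=\sum_a|U_a|$. Its spectral, Frobenius and nuclear norms are $\|U\|$, $\|U\|_F$ and $\|U\|_*$. Since $U$ is a sum of one-row matrices, $\|U\|_*\le\|U\|_{2,1}$.

For a square-integrable random vector $r\in\mathbb R^c$, put
$$\|r\|_*=\operatorname{Tr}\,(\mathbb E rr^\top)^{1/2}.$$
This is the nuclear norm of the operator $u\mapsto u^\top r$ into $L^2$. Hence it is a norm, $\|r\|_{L^2}\le\|r\|_*\le\sqrt c\,\|r\|_{L^2}$, and $\|Tr\|_*\le\|T\|\,\|r\|_*$ for every matrix $T$. For every $G\succ0$,

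$$\|r\|_*\le\tfrac12\big(\operatorname{Tr}G+\mathbb E\,r^\top G^{-1}r\big).\tag{2}$$

If $r$ is a uniformly random row of $R\in\mathbb R^{n\times c}$, then $\|r\|_*=\|R\|_*/\sqrt n$.

A *pseudo label* is a random vector $y\ge0$ with $\mathbb Eyy^\top=I_c$. Almost surely it has at most one nonzero coordinate. If $Y$ is feasible for (1), a random row of $\sqrt n\,Y$ is a pseudo label.

We use three standard facts.

**(F1)** If $F$ is a 1-Lipschitz function of a standard Gaussian vector and $U=\mathbb EF-F$, then $\mathbb Ee^{tU}\le e^{t^2/2}$ for all real $t$ (Boucheron et al., 2013, Theorem 5.5). Integrating over a Gaussian $t$ gives $\mathbb Ee^{(1-\delta)U^2/2}\le\delta^{-1/2}$ for $0<\delta<1$.

**(F2)** A real Gaussian variable $g$ with any mean satisfies $\mathbb P(|g|<\|g\|_{L^2}/8)\le1/4$. Indeed, if $\|g\|_{L^2}=1$, its density on $[-1/2,1/2]$ is at most 1.

**(F3)** For a fixed law on a Euclidean space with all moments finite, the empirical law of $n$ samples satisfies $\mathbb E\mathcal W_2^2\to0$. Here $\mathcal W_2$ is its Wasserstein distance from the true law (Fournier and Guillin, 2015).

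## 3 The Data Model and the Main Results

The columns of $X$ are independent copies of $x$, where
$$\mathbb P(z=j)=\pi_j>0\quad(j=1,\dots,c),\qquad x\mid z\sim N(Me_z,\Sigma),\qquad\Sigma\succ0.$$
Define
$$\Gamma=\mathbb Exx^\top,\qquad H=M^\top\Sigma^{-1}M,\qquad B=\Sigma^{-1}MH^{-1}.$$
The posterior of $z$ depends on $x$ only through $B^\top x$. The *relevant features* are the nonzero rows of $B$. Let $S$ be this set, $s=|S|$, and $b=\min_{a\in S}|B_a|$. Put
$$\ell=2\log(d/n),\qquad\lambda=\sqrt{\ell/n}.$$

**Assumption 1.** As $n\to\infty$, the quantities $c\ge2$, $\pi$, $H\succ0$ and $\kappa$ stay fixed, and the following hold.

1. All but $m=o(n)$ features are *noise features*: they are independent $N(0,1)$ variables, independent of $z$ and of the other features. The other $m$ features may be correlated, subject to $\Gamma\succeq\kappa^{-1}I$.
2. $d/n\to\infty$ and $s\log(d/s)=o(n)$.
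3. $L$ is any matrix with $0\preceq L\preceq2I$, and it may depend on $X$. The parameters satisfy
$$\beta/\sqrt\ell\to\infty,\qquad\alpha\ge\beta/\sqrt\ell,\qquad0\le\gamma=o(n\beta/\sqrt\ell).$$

Since $s\le m<n$, we have $\ell\to\infty$ and $s\lambda^2\to0$. The choice $\alpha=\beta=\gamma=\log d$ is admissible, so the parameters need not depend on $s$, $M$ or $\Sigma$.

The condition $H\succ0$ says that the class means are linearly independent. Model (1) has no intercept, so $S$ includes the features that supply the common offset. Affinely independent means become linearly independent after appending one independent Gaussian feature with nonzero mean.

We rescale by $\Phi=(\sqrt\ell/\beta)f$ and $\Theta=\sqrt n\,W$. Item 3 gives, for every feasible point,

$$\Phi(Y,W)\ge n^{-1/2}\|\sqrt n\,Y-X^\top\Theta\|_*+\lambda\|\Theta\|_{2,1}.\tag{3}$$

A sequence of feasible points is a *near-minimizer* if $\Phi\le\min\Phi+o_P(1)$.

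For any $\Theta$, define
$$A=\Theta^\top M,\qquad\Theta^\perp=\Theta-BA^\top,\qquad D=(\Theta^\perp)^\top\Sigma\,\Theta^\perp .$$
Since $M^\top B=I$, we have $M^\top\Theta^\perp=0$ and $B^\top\Sigma\Theta^\perp=0$. In particular $\|\Theta^\perp\|_F^2\le\kappa\operatorname{Tr}D$. The predictor $p=\Theta^\top x$ has the form

$$p=Ae_z+\xi,\qquad\xi\sim N(0,C)\text{ independent of }z,\qquad C=AH^{-1}A^\top+D.\tag{4}$$

For any $A$ and $D\succeq0$, let
$$J(A,D)=\inf_y\|y-p\|_*,\qquad J^*=\inf_{A,D}J(A,D),$$
where $p$ is as in (4) and $y$ ranges over pseudo labels defined jointly with $(z,p)$. Taking $p=0$ shows $J^*\le c$.

**Theorem 2 (limit of the model).** Under Assumption 1, $\min\Phi\to J^*$ in probability. Uniformly over feasible points with $\Phi\le c+1$,
$$J(A,D)\le\Phi(Y,W)+o_P(1).$$

For a pseudo label $y$, let $\operatorname{err}(z,y)=\min_\varphi\mathbb P(y_{\varphi(z)}=0)$, where $\varphi$ ranges over permutations. Its empirical version $\operatorname{err}_n(Y)$ is the fraction of samples that $Y$ misclassifies or leaves unassigned. Let $\Delta^2$ be the smallest eigenvalue of $H$.

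**Theorem 3 (recovery).** There are $\Delta_0,a_0>0$, depending only on $\pi$ and the condition number of $H$, with the following property. If Assumption 1 holds and $\Delta\ge\Delta_0$, every near-minimizer satisfies:

1. $\|\sqrt n\,W-BA^\top\|_F\to0$ in probability, and all singular values of $A$ are at least $1/2$ with probability tending to one.
2. The $s$ largest rows of $W$ miss $o_P(b^{-2})$ relevant features. Thus they miss $o_P(s)$ if $b\sqrt s$ is bounded below. They equal $S$ with probability tending to one if $b$ is bounded below.
3. $\operatorname{err}_n(Y)\le e^{-a_0\Delta^2}+o_P(1)$.

The next statement needs no optimality, so it applies to any feasible output of a solver.

**Corollary 4 (certificate).** There are $\theta_0,K_1>0$, depending only on $\pi$, with the following property. Under Assumption 1, fix $\theta\in(0,\theta_0]$. With probability tending to one, at every feasible point with $\Phi\le\theta$, the $s$ largest rows of $W$ miss at most $K_1\kappa\theta^2/b^2$ relevant features.

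For the lower bounds we use a sparse version of the "parallel pancakes" mixture (see Diakonikolas et al., 2017). Fix $\tau\in(0,1)$, put $\omega=\sqrt{1-\tau^2}$, and let $s\ge2$. Let $u\in\mathbb R^{d-1}$ be a unit vector with $s-1$ equal nonzero entries. Identify the two classes with a uniform sign $\epsilon$. The first feature is an independent $N(\omega,\tau^2)$ variable, and the other features form the vector

$$tu+(I-uu^\top)g,\qquad t\mid\epsilon\sim N(\omega\epsilon,\tau^2),\qquad g\sim N(0,I)\text{ independent of }(\epsilon,t).\tag{5}$$

Here $\Gamma=I$, $H=(2\omega^2/\tau^2)I_2$, and $b\ge(2s)^{-1/2}$. The set $S$ consists of the first feature and the support of $u$. Theorem 3 therefore applies when $\tau$ is a small constant and items 2 and 3 of Assumption 1 hold.

**Theorem 5 (lower bounds).** Consider (5) with $\tau$ fixed, $n\to\infty$ and $d/s\to\infty$.

1. Let $n=o(s\log(d/s))$ and let the support of $u$ be uniformly random. For any rule that selects $s$ features, the probability of including half of this support tends to zero.
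2. Let $n=o(d)$. Any two-class labeling computed from $X^\top X$ has misclassification rate tending to $1/2$ in probability. This includes every labeling computed from pairwise distances or a neighborhood graph.

**Remark 6.** Nonnegativity is essential. Without it, take any $c$ noise features, with data matrix $X_I$, and put $W_I=(X_IX_I^\top)^{-1/2}$, all other rows zero, and $Y=X^\top W$. Then $\Phi\to0$, so a near-minimizer selects pure noise.

The results also hold for the squared loss $\alpha\|Y-X^\top W\|_F^2$ of NDFS if $\alpha\sqrt\ell/\beta\to\infty$. The proofs use only that the loss vanishes at zero and that (3) holds up to $o(1)$. The latter follows from $t\|U\|_F^2\ge\|U\|_*-c/(4t)$.

## 4 Limit Analysis of the Model

Let $X_N$ and $V$ denote the rows of $X$ and $\Theta$ that belong to noise features. Put $\|\Theta\|_\Gamma^2=\operatorname{Tr}(\Theta^\top\Gamma\Theta)$. The matrix $\Gamma$ is block diagonal and equals the identity on the noise features.

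To prove Theorem 2, we bound what the noise features can fit and then show that the bound is attained.

**Lemma 7.** Fix $\delta\in(0,1/4)$. With probability tending to one, every $V$ satisfies
$$n^{-1/2}\|X_N^\top V\|_*\le(1+3\delta)\lambda\|V\|_{2,1}+O(\delta^{-1/4})\|V\|_F,$$
where the implied constant depends only on $c$.

**Proof.** Take a $\delta$-net of the spectral-norm unit ball of $\mathbb R^{n\times c}$ with at most $(3/\delta)^{nc}$ points. Put $t=(1+\delta)\sqrt\ell$. For $\Lambda$ in the net, let $h_\Lambda$ be the Frobenius distance from $X_N\Lambda$ to the matrices whose rows have norm at most $t$.

Each row norm of $X_N\Lambda$ is stochastically dominated by the norm of a standard Gaussian vector in $\mathbb R^c$. For large $n$ this gives
$$\mathbb Eh_\Lambda^2\le2d\,e^{-(t-\sqrt c)^2/2}\le n.$$
The function $h_\Lambda$ is 1-Lipschitz in $X_N$. By (F1) and a union bound, $\max_\Lambda h_\Lambda=O(\sqrt{n\log(3/\delta)})$ with probability tending to one. Finally,
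$$(1-\delta)\|X_N^\top V\|_*\le\max_\Lambda\langle X_N\Lambda,V\rangle\le t\|V\|_{2,1}+\max_\Lambda h_\Lambda\,\|V\|_F.\qquad\blacksquare$$

The last term in Lemma 7 is too large for our purpose. The next result removes it by comparing with the population law.

**Proposition 8.** Let $\Psi$ be a real function of the law of a pair $(z,p)$. Suppose that

$$|\Psi(z,p)-\Psi(z',p')|\le\|p-p'\|_*+\mathbb P(z\ne z')\tag{6}$$

for all jointly defined pairs. Write $\Psi(\Theta)$ for its value at $(z,\Theta^\top x)$, and $\Psi_n(\Theta)$ for its value at the empirical law of $(z_i,\Theta^\top x_i)$. Fix $K>0$. Under Assumption 1, uniformly over $\Theta$ with $\|\Theta\|_\Gamma\le K$ and $\lambda\|V\|_{2,1}\le K$,
$$\Psi(\Theta)\le\Psi_n(\Theta)+\lambda\|V\|_{2,1}+o_P(1).$$

**Proof.** Fix $\delta\in(0,1/4)$. Constants in $O(\cdot)$ depend only on $\pi$ and $K$, while $o(\cdot)$ terms may also depend on $\delta$.

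**Part I: discretization.** Call a row of $V$ *small* if its norm is below $\delta\lambda$, *large* if its norm exceeds $\lambda/\delta$, and *medium* otherwise. The set $T_0$ of large rows has size $k_0\le K\delta n/\ell$. There are at most $Kn/(\delta\ell)$ medium rows. The matrix $V_{\rm sm}$ of small rows satisfies $\|V_{\rm sm}\|_F^2\le K\delta$.

Fix a $\delta^2$-net $v_1,\dots,v_\nu$ of the annulus $\{\delta\le|v|\le1/\delta\}\subset\mathbb R^c$. Order it so that the numbers $w_q=|v_q|$ are nonincreasing, and put $w_0=1/\delta$. We change $\Theta$ in three ways.

- Delete the small rows.
- Round each medium row to some $\lambda v_q^\top$. The relative error is at most $\delta$. Let $T_q$ be the set of rows rounded to $\lambda v_q^\top$, and $k_q=|T_q|$.
- Round the remaining part, supported on $T_0$ and the $m$ non-noise features, to a point $\Theta_0$ of a $\delta$-net of the $\|\cdot\|_\Gamma$-ball of radius $K$ with this support. The dimension is $c(m+k_0)=o(n)$, so the net has $e^{o(n)}$ points.

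The result is
$$\Theta'=\Theta_0+\lambda\sum_{q=1}^\nu\mathbf 1_{T_q}v_q^\top .$$

We have $\|\Theta-\Theta'\|_\Gamma=O(\sqrt\delta)$, so $\Psi$ changes by $O(\sqrt\delta)$. The rounding errors on the medium and large rows have Frobenius norm $O(\delta)$ and $l_{2,1}$-norm $O(\delta/\lambda)$. For the large rows this uses $\sqrt{k_0}=O(1/\lambda)$. Since $m=o(n)$, the usual bound on the spectral norm of a Gaussian matrix gives $\|X^\top U\|_F=O(\sqrt n)\|U\|_\Gamma$ for all $U$ supported on non-noise features, with probability tending to one. Together with Lemma 7, these estimates give

$$\Psi(\Theta)-\Psi_n(\Theta)\le\Psi(\Theta')-\Psi_n(\Theta')+\lambda\|V_{\rm sm}\|_{2,1}+O(\delta^{1/4}).\tag{7}$$

**Part II: an ordered martingale.** Condition on the labels and fix $\Theta'$. By (6), $\sqrt n\,\Psi_n(\Theta')$ is a 1-Lipschitz function of $X^\top\Theta'$ in the nuclear norm. Reveal $X^\top\Theta_0$ first, and then $X^\top\mathbf 1_{T_q}\sim N(0,k_qI_n)$ for $q=1,\dots,\nu$. These are independent Gaussian objects, because their supports are disjoint. The Doob martingale gives

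$$\mathbb E[\Psi_n(\Theta')\mid z_1,\dots,z_n]-\Psi_n(\Theta')=n^{-1/2}\Big(KU_0+\lambda\sum_{q\ge1}w_q\sqrt{k_q}\,U_q\Big),\tag{8}$$

where each $U_q$ satisfies the bounds in (F1) conditionally on the past. For $q\ge1$ we used that a rank-one matrix $hv^\top$ has nuclear norm $|h||v|$. For $q=0$ we used $\|GT\|_*\le\|G\|_F\|T\|_F$ with $T=(\Theta_0^\top\Sigma\Theta_0)^{1/2}$. We set $U_q=0$ if $q\ge1$ and $k_q=0$.

The variables $U_0,\dots,U_q$ depend on the later sets $T_{q+1},\dots,T_\nu$ only through their sizes. There are $e^{o(n)}$ possible size vectors. Uniformly for $k\le Kn/(\delta\ell)$,
$$\log\binom dk\le k\log\frac{ed}{k}=\frac{k\ell}2+k\log\frac{en}k=\frac{k\ell}2+o(n).$$
For given sizes, there are therefore at most $\exp\big(\frac\ell2\sum_{i\le q}k_i+o(n)\big)$ choices of $(\Theta_0,T_0,\dots,T_q)$. For each choice, (F1) gives
$$\mathbb P\Big(\sum_{i=0}^qU_i^2>t\Big)\le\delta^{-(\nu+1)/2}e^{-(1-\delta)t/2}.$$
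By a union bound, with probability tending to one, all $\Theta'$ and all $q$ satisfy

$$\sum_{i=0}^qU_i^2\le(1+2\delta)\,\ell\sum_{i=0}^qk_i+o(n).\tag{9}$$

The case $q=0$ gives $n^{-1/2}KU_0\le O(\sqrt\delta)+o(1)$. Since the weights $w_q$ are nonincreasing, summation by parts in (9) gives
$$\sum_{q\ge0}w_qU_q^2\le(1+2\delta)\,\ell\sum_{q\ge0}w_qk_q+o(n).$$
Now use $\sqrt{k_q}\,U_q\le(\ell k_q+U_q^2)/(2\sqrt\ell)$. The terms $q\ge1$ in (8) contribute at most
$$\frac1{2n}\sum_{q\ge0}w_q(\ell k_q+U_q^2)\le(1+\delta)\lambda^2\sum_{q\ge0}w_qk_q+o(1)\le(1+\delta)^2\lambda\|V-V_{\rm sm}\|_{2,1}+o(1).$$
Hence (8) is at most $\lambda\|V-V_{\rm sm}\|_{2,1}+O(\sqrt\delta)+o(1)$.

**Part III: the mean.** Given the labels, the vectors $\Theta'^\top x_i$ have the law of $Ae_{z_i}+C^{1/2}g_i$, with independent standard Gaussian $g_i\in\mathbb R^c$ and $\|A\|,\|C\|=O(1)$. Couple the empirical law of $(e_{z_i},g_i)$ optimally with the law of $(e_z,g)$. By (6),
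$$\big|\mathbb E[\Psi_n(\Theta')\mid z_1,\dots,z_n]-\Psi(\Theta')\big|\le O(1)\,\mathbb E[\mathcal W_2+\mathcal W_2^2\mid z_1,\dots,z_n].$$
The right side does not depend on $\Theta'$, and it is $o_P(1)$ by (F3).

Combining the three parts proves the claim with an extra error $O(\delta^{1/4})$. Since $\delta$ was arbitrary, the proposition follows. $\blacksquare$

The next lemma is a form of the known estimate for minimum $l_1$-norm interpolation (Koehler et al., 2021; Wang et al., 2022).

**Lemma 9.** Fix $\delta\in(0,1)$. Let $Z$ be a standard Gaussian matrix with $n$ columns and at least $d/2$ rows. Let $R\in\mathbb R^{n\times c}$ be independent of $Z$. With probability tending to one, there is $V$ with $Z^\top V=R$ and
$$\|V\|_{2,1}\le\frac{(1+o_P(1))\|R\|_*}{(1-\delta)\sqrt\ell},\qquad\|V\|_F\le\frac{\|R\|_*}{\sqrt n}.$$

**Proof.** By the singular value decomposition and the triangle inequality, it suffices to treat a single unit vector $u$ in place of $R$. Put $h=Zu$ and $t=(1-\delta)\sqrt\ell$. Let $T=\{a:t\le h_a\le2t\}$ and $k=|T|$. The Gaussian tail estimate gives $k/n\to\infty$ in probability.

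Given $h$, the column space of $Z_T(I-uu^\top)$ is a uniformly random subspace of $\mathbb R^k$ of dimension $n-1$. Let $v$ be the projection of $\mathbf 1$ onto its orthogonal complement. Then $Z_T^\top v=\langle h_T,v\rangle u$ and $\mathbb E[|\mathbf 1-v|^2\mid h]=n-1$. Hence
$$\langle h_T,v\rangle\ge tk-2t\sqrt k\,|\mathbf 1-v|=(1-o_P(1))\,tk.$$
Also $|v|\le\sqrt k$, so $\|v\|_1\le k$. The vector $v/\langle h_T,v\rangle$ satisfies both bounds. $\blacksquare$

**Proof of Theorem 2.** Take a feasible point with $\Phi\le c+1$, and put $K=2c+2$. By (3),
$$n^{-1/2}\|X^\top\Theta\|_*+\lambda\|V\|_{2,1}\le2c+1.$$
If $\|\Theta\|_\Gamma>K$, scale $\Theta$ down to norm $K$. This preserves the inequality. Proposition 8 with $\Psi=\|p\|_*\ge\|p\|_{L^2}$ then gives $K\le2c+1+o_P(1)$, a contradiction. So, with probability tending to one, all these points satisfy the hypotheses of Proposition 8.

Apply the proposition to $\Psi(z,p)=\inf_y\|y-p\|_*$. This function satisfies (6), by gluing couplings and using the triangle inequality. A random row of $\sqrt n\,Y$ is a pseudo label, so
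$$J(A,D)\le n^{-1/2}\|\sqrt n\,Y-X^\top\Theta\|_*+\lambda\|V\|_{2,1}+o_P(1)\le\Phi+o_P(1).$$
In particular $\min\Phi\ge J^*-o_P(1)$.

For the reverse inequality, fix $A$, $D$ and $y$ with $\|y-p\|_*\le J^*+\delta$. Let $\Theta^\circ$ be $BA^\top$ plus the matrix $D^{1/2}$ placed on $c$ noise features. Then $(z_i,\Theta^{\circ\top}x_i)$ has the law of $(z,p)$. Draw $y_i$ from the conditional law of $y$ given this pair, using independent randomness. Let $Y$ be the matrix with rows $y_i^\top$, with its columns normalized.

By the law of large numbers, $Y$ is feasible with probability tending to one, and $R=\sqrt n\,Y-X^\top\Theta^\circ$ satisfies $n^{-1/2}\|R\|_*\to\|y-p\|_*$. The matrix $R$ is independent of the remaining noise features. Fit it with the matrix $V$ of Lemma 9 on those features, and put $\Theta=\Theta^\circ+V$.

The loss now vanishes. We have $\|B\|_F^2\le\kappa\operatorname{Tr}(B^\top\Gamma B)=\kappa(\operatorname{Tr}H^{-1}+1)$. It follows that $\lambda\|\Theta^\circ\|_{2,1}=O(\lambda\sqrt{s+c})\to0$ and $\|\Theta\|_F=O_P(1)$. By item 3 of Assumption 1, the graph term and the Frobenius term contribute $o_P(1)$ to $\Phi$. Thus
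$$\min\Phi\le\frac{J^*+\delta}{1-\delta}+o_P(1),$$
and we let $\delta\to0$. $\blacksquare$

## 5 Recovery Analysis

To prove Theorem 3, we need two lemmas on the limit problem. The first locates all points with a small value. The second shows that such points gain nothing from irrelevant directions.

**Lemma 10.** Let $p$ be as in (4), and let $y$ be a pseudo label with $\|y-p\|_*\le\theta$. If $\theta$ is small enough in terms of $\pi$, then after a permutation of the coordinates of $y$ and $p$,
$$\|A-\operatorname{diag}(\pi)^{-1/2}\|=O(\theta),\qquad\operatorname{Tr}C=O(\theta^2),\qquad\mathbb P(y_z<1/2)=O(\theta^2).$$
The constants depend only on $\pi$.

**Proof.** Put $r=y-p$, and let $\|\cdot\|_{(k)}$ be the $L^2$ norm conditional on $z=k$. For $i\ne j$ we have $y_iy_j=0$, so $\min(|p_i|,|p_j|)\le|r|$. By (F2),
$$\min\big(\|p_i\|_{(k)},\|p_j\|_{(k)}\big)\le8\sqrt2\,\|r\|_{(k)}\le K'\theta,\qquad K'=12/\sqrt{\min_j\pi_j}.$$
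In each class, at most one coordinate thus has norm above $K'\theta$. On the other hand, $\|p_j\|_{L^2}\ge1-\theta$, so every coordinate has norm above $K'\theta$ in some class. This matches the $c$ coordinates with the $c$ classes.

After a permutation, $A_{jk}^2+C_{jj}=\|p_j\|_{(k)}^2\le(K'\theta)^2$ for all $j\ne k$. As $c\ge2$, this bounds $\operatorname{Tr}C$ and the off-diagonal entries of $A$. Therefore $\|y-A_{zz}e_z\|_{L^2}=O(\theta)$. Since $y_j\ge0$ and $\mathbb Ey_j^2=1$, we get $A_{jj}=\pi_j^{-1/2}+O(\theta)$. The last claim follows from Markov's inequality. $\blacksquare$

Put $\sigma=1/\Delta$ and $K_0=\sum_j\pi_j^{-1/2}$. The choice $A=\operatorname{diag}(\pi)^{-1/2}$, $D=0$, $y=Ae_z$ shows that $J^*\le K_0\sigma$. In the rest of this section, constants depend only on $\pi$ and the condition number of $H$.

**Lemma 11.** There is $a_0>0$ such that the following holds for all small enough $\sigma$. If $p$ is as in (4) and $y$ is a pseudo label with $\|y-p\|_*\le(K_0+1)\sigma$, then

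$$\|y-p\|_*\ge J^*+\frac{a_0}\sigma\operatorname{Tr}D,\tag{10}$$

$$\|y-p\|_*\ge J^*+\frac{a_0}\sigma\Big(\operatorname{err}(z,y)-e^{-a_0/\sigma^2}\Big).\tag{11}$$

**Proof.** Permute the coordinates as in Lemma 10, and put $r=y-p$. All eigenvalues of $C$ and of $C_0=AH^{-1}A^\top$ are of order $\sigma^2$. The event $\mathcal B=\{y_z<1/2\}$ has probability $O(\sigma^2)$.

We will modify $(y,p)$ and then restore the normalization. Suppose that $\hat p$ has the form (4), that $\hat y\ge0$ has at most one nonzero coordinate, and that $|\mathbb E\hat y_j^2-1|\le\mu\le1/2$ for all $j$. Rescaling the coordinates of both vectors preserves the form (4), so

$$J^*\le(1+\mu)\|\hat y-\hat p\|_*.\tag{12}$$

**Part I: a quadratic upper bound.** For $0<\varepsilon<\sigma$, let $G=(\mathbb Err^\top)^{1/2}+\varepsilon I$ and $Q=G^{-1}$. All constants below are uniform in $\varepsilon$. We have $\|G\|=O(\sigma)$ and $\mathbb Er^\top Qr\le\|r\|_*$. By (2), every $r'$ satisfies

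$$\|r'\|_*\le\|r\|_*+c\varepsilon+\tfrac12\,\mathbb E\big[r'^\top Qr'-r^\top Qr\big].\tag{13}$$

The matrix $G$ may be nearly singular, but its principal submatrices of order $c-1$ are not. To see this, take a unit vector $u$ with $u_j=0$. On $\{z=j\}\setminus\mathcal B$ we have $u^\top r=-u^\top p$, so (F2) gives $u^\top G^2u\ge\mathbb E(u^\top r)^2\gtrsim\sigma^2$. Since $G^2\preceq\|G\|G$, we get $u^\top Gu\gtrsim\sigma$.

Delete row and column $j$ of $G$, invert, and pad with zeros to obtain $Q_j$. Its nonzero eigenvalues are of order $1/\sigma$, and $Q_je_j=0$. Block inversion gives
$$Q_j=Q-\frac{Qe_je_j^\top Q}{e_j^\top Qe_j}\preceq Q.$$
Put $\Pi_j=GQ_j$. Then $\|\Pi_j\|=O(1)$, the range of $I-\Pi_j$ is $\mathbb Re_j$, and $Q\Pi_j=\Pi_j^\top Q\Pi_j=Q_j$.

**Part II: removing $D$.** Put $\delta=\operatorname{Tr}D=O(\sigma^2)$. Write $\xi=C^{1/2}g$ with $g$ standard Gaussian, and define
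$$h=(C^{1/2}-C_0^{1/2})g,\qquad\hat p=p-h.$$
Then $\hat p$ has the form (4) with $D=0$. The matrix square root is $O(1/\sigma)$-Lipschitz on matrices with eigenvalues of order $\sigma^2$. Hence $\|h\|_{L^8}=O(\delta/\sigma)=O(\sigma)$.

Choose an index $\iota$ with $y\in\mathbb Re_\iota$, so that $\iota=z$ outside $\mathcal B$. Put
$$y'=y-(I-\Pi_\iota)h\in\mathbb Re_\iota,\qquad r'=y'-\hat p=r+\Pi_\iota h.$$
Because $Q_\iota r=-Q_\iota p$,
$$r'^\top Qr'-r^\top Qr=\hat p^\top Q_\iota\hat p-p^\top Q_\iota p.$$
With $z$ in place of $\iota$, the expectation of the right side is
$$-\sum_j\pi_j\operatorname{Tr}(Q_jD)\le-\frac{(1-\max_j\pi_j)\,\delta}{\|G\|}.$$
By Hölder's inequality, this replacement changes the expectation by at most
$$O(\sigma^{-1})\,\mathbb P(\mathcal B)^{3/4}\,\big\||p|+|h|\big\|_{L^8}\|h\|_{L^8}=O(\delta\sigma^{-1/2}).$$
For small $\sigma$, (13) therefore gives $\|r'\|_*\le\|r\|_*+c\varepsilon-a\delta/\sigma$ for a constant $a>0$.

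Let $\hat y$ be the positive part of $y'$. It differs from $y'$ by $O(|h|)$, and only when $\mathcal B$ occurs or $|h|$ exceeds a constant. This event has probability $O(\sigma^2)$. Thus
$$\|\hat y-y'\|_*=O(\sigma^{1/2})\|h\|_{L^4}=O(\delta\sigma^{-1/2}).$$
Also $\|\hat y-y\|_{L^2}=O(\delta/\sigma)$, so (12) applies with $\mu=O(\delta/\sigma)$. Using $\|r\|_*=O(\sigma)$, we obtain
$$J^*\le\|r\|_*+2c\varepsilon-a\delta/\sigma+O(\delta\sigma^{-1/2}).$$
Letting $\varepsilon\to0$ proves (10).

**Part III: correcting the labels.** For a small constant $\rho>0$, let $\mathcal E=\{y_z=0,\ |\xi|\le\rho\}$. On $\mathcal E$ we have $p_z\ge1/2$, and $y\in\mathbb Re_\iota$ for some $\iota\ne z$. Hence
$$r^\top Qr\ge r^\top Q_\iota r=p^\top Q_\iota p\gtrsim1/\sigma\qquad\text{on }\mathcal E.$$
Define $\hat y=(I-\Pi_z)p$ on $\mathcal E$, and $\hat y=y$ elsewhere. On $\mathcal E$, the coordinates of $p$ other than $p_z$ are $O(\rho+\sigma)$. For small $\rho$ and $\sigma$, the vector $\hat y$ is therefore a bounded positive multiple of $e_z$ there, and
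$$(\hat y-p)^\top Q(\hat y-p)=p^\top Q_zp=O\big((\rho+\sigma)^2/\sigma\big)\le\tfrac12r^\top Qr.$$

Put $\zeta=\mathbb E[\mathbf 1_{\mathcal E}\,r^\top Qr]$, so that $\mathbb P(\mathcal E)/\sigma\lesssim\zeta\lesssim\sigma$. By (13), $\|\hat y-p\|_*\le\|r\|_*+c\varepsilon-\zeta/4$. Since $|r|^2\le\|G\|\,r^\top Qr$, we may take
$$\mu=\mathbb E\big[\mathbf 1_{\mathcal E}(|y|^2+|\hat y|^2)\big]=O(\sigma\zeta)$$
in (12). This gives $J^*\le\|r\|_*+2c\varepsilon-\zeta/4+O(\sigma^2\zeta)$. Letting $\varepsilon\to0$, we get $\|r\|_*-J^*\gtrsim\mathbb P(\mathcal E)/\sigma$.

Finally, $\operatorname{err}(z,y)\le\mathbb P(\mathcal E)+\mathbb P(|\xi|>\rho)$. The last probability is at most $e^{-a_0/\sigma^2}$ for small $a_0$ and $\sigma$. This proves (11). $\blacksquare$

**Proof of Theorem 3.** By Theorem 2, a near-minimizer satisfies $J(A,D)\le J^*+o_P(1)$. Inequality (10) gives $\operatorname{Tr}D\to0$, and hence $\|\Theta^\perp\|_F\to0$, in probability. Lemma 10 bounds the singular values of $A$. This proves item 1.

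Suppose that $k$ relevant features are missed. Pair each missed feature $a$ with a distinct selected feature $a'\notin S$. Then
$$|\Theta^\perp_{a'}|=|\Theta_{a'}|\ge|\Theta_a|\ge b/2-|\Theta^\perp_a|.$$
Summing over the pairs yields

$$k\le8\|\Theta^\perp\|_F^2/b^2,\tag{14}$$

which proves item 2.

For item 3, put $\eta=e^{-a_0/\sigma^2}$, assume $\sigma^2\le\min(a_0,1)$, and define
$$\Psi(z,p)=\inf_y\Big\{\|y-p\|_*-\sigma\,\big(\operatorname{err}(z,y)-\eta\big)_+\Big\}.$$
This function satisfies (6). We claim that $\Psi\ge J^*$ on all laws of the form (4). If $\|y-p\|_*\le(K_0+1)\sigma$, this follows from (11). Otherwise it follows from $J^*\le K_0\sigma$.

As shown in the proof of Theorem 2, Proposition 8 applies to near-minimizers. Together with (3), it gives
$$J^*\le\Phi-\sigma\big(\operatorname{err}_n(Y)-\eta\big)_++o_P(1).$$
Since $\Phi\to J^*$, item 3 follows. $\blacksquare$

**Proof of Corollary 4.** By Theorem 2, with probability tending to one, every such point has $J(A,D)<2\theta$. Lemma 10 gives $\|\Theta^\perp\|_F^2\le\kappa\operatorname{Tr}C=O(\kappa\theta^2)$ and shows that the singular values of $A$ are at least $1/2$. Now apply (14). $\blacksquare$

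## 6 Lower Bounds

**Proof of Theorem 5.**

**Part I: all methods.** Take as reference the law in which the vector (5) is standard Gaussian. By convexity, the relative entropy of one sample from this law is at most
$$\mathrm{KL}\big(N(\omega,\tau^2)\,\|\,N(0,1)\big)=\log(1/\tau).$$
The mutual information between $u$ and $X$ is thus at most $n\log(1/\tau)$.

Put $k=s-1$. A fixed set of $s$ features contains at least half of the random support with probability at most $2^k(s/(d-1))^{k/2}$. By Fano's inequality, any rule succeeds with probability at most
$$\frac{n\log(1/\tau)+\log2}{\frac k2\log\frac{d-1}{4s}}\longrightarrow0.$$

**Part II: methods that use only $X^\top X$.** The first feature is independent of everything else, so we may condition on it. Put $d'=d-1$, and let $\boldsymbol\epsilon,\mathbf t\in\mathbb R^n$ collect the values of $\epsilon$ and $t$. The Gram matrix $G$ of the other features equals $\mathbf t\mathbf t^\top$ plus an independent Wishart matrix with $d'-1$ degrees of freedom.

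Let $q$ denote densities in the auxiliary model in which $\mathbf t\sim N(0,I_n)$. The law of $G$ given $\mathbf t$ is the same in both models. In the auxiliary model, $G^{-1/2}\mathbf t$ is independent of $G$ and is distributed as $n$ coordinates of a uniform unit vector in $\mathbb R^{d'}$. Bounding the normalizing constant of this law gives
$$q(\mathbf t\mid G)\le\Big(\frac{d'}{2\pi}\Big)^{n/2}(\det G)^{-1/2}\exp\Big(-\frac{d'-n-2}2\,\mathbf t^\top G^{-1}\mathbf t\Big).$$

Since $n=o(d)$, there is a sequence $\delta_n\to0$ such that the event
$$\big\{\|G/d'-I\|\le\delta_n,\ |\mathbf t|^2\le2n\big\}$$
has probability tending to one in the true model. On this event,
$$\frac{q(G\mid\mathbf t)}{q(G)}=\frac{q(\mathbf t\mid G)}{q(\mathbf t)}\le e^{o(n)}.$$
So on this event the true law of $(\boldsymbol\epsilon,\mathbf t,G)$ is at most $e^{o(n)}$ times a law under which $G$ is independent of $\boldsymbol\epsilon$.

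For any labeling $\hat{\boldsymbol\epsilon}(G)\in\{\pm1\}^n$ and any fixed $\eta>0$, Hoeffding's inequality now gives
$$\mathbb P\big(|\langle\hat{\boldsymbol\epsilon},\boldsymbol\epsilon\rangle|\ge\eta n\big)\le o(1)+2e^{o(n)-\eta^2n/2}\longrightarrow0.\qquad\blacksquare$$

## 7 Conclusion

On wide, well-separated Gaussian mixtures that satisfy Assumption 1, near-global minimizers of (1) recover almost all relevant features of comparable weight at the optimal sample size. They do so even when no labeling computed from the graph is better than chance. The nonnegativity constraint makes this possible, and the noise features turn the $l_{2,1}$ loss into a nuclear-norm loss.

The results are asymptotic, with no rate, and they use the independence of the noise features. For growing $s$ we prove almost exact recovery, not exact recovery. They also do not show that an arbitrary KKT point is good; Corollary 4 gives only a sufficient condition on its objective value. Low-degree lower bounds for sparse mixtures (Löffler et al., 2022) suggest that polynomial-time methods need more samples when $s$ grows. It remains open how many samples the augmented Lagrangian method needs to reach the certified level.
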